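# A short convergence proof for a distributed algorithm with consistency for PageRank-like linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the exponential convergence theorem of Lagoa, Zaccarian and Dabbene for their distributed Kaczmarz-type algorithm, whose iterates always have the same sum of entries as the solution. The assumptions are theirs: the matrix is invertible with equal column sums, the graph of its row supports is connected, and each row is selected at bounded intervals. After one error coordinate is rescaled, every step becomes a small perturbation of a single orthogonal projection, and the theorem follows from Pythagoras' theorem and continuity. The constants depend only on the matrix and on the bound on the intervals, and an optional further estimate makes them explicit.

*Keywords:* Distributed linear equations, PageRank, products of projections

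## 1. INTRODUCTION

Solving a linear system by visiting one equation at a time goes back at least to Kaczmarz (1937). Projection methods of this kind suit networks in which each agent knows only a few equations, see e.g. Mou et al. (2015). A well-known application is PageRank (Brin and Page, 1998), whose distributed computation is surveyed in Ishii and Tempo (2014) and treated by a randomized Kaczmarz scheme in You et al. (2017).

The entries of the PageRank vector sum to one, but a Kaczmarz step need not preserve that sum. Lagoa et al. (2017) added a second projection so that this *consistency constraint* holds at all times. Their main result, Theorem 1, states that the algorithm converges exponentially. Their proof, the only one we are aware of, views the error dynamics as a cascade of two subsystems. It derives two persistence of excitation inequalities, one through Perron–Frobenius theory, builds a time-varying Lyapunov function for each subsystem, and then combines the two functions. The closest related analysis we know is that of Petra and Popa (2016) for the extended Kaczmarz method, which is a different cascade of projections. It also has two stages: the first subsystem is shown to decay, and the second is then studied under a decaying input.

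This note rests on the observation that the two subsystems need not be studied separately. If the second error coordinate is multiplied by $\varepsilon$, a whole step of the algorithm lies within $\varepsilon$ of one orthogonal projection. A product that contains all these projections is a strict contraction, and a small $\varepsilon$ does not change this. The theorem follows under its original assumptions, with no time averages, Perron–Frobenius theory, or estimate for a forced system.

The tools are classical. The contraction property of products of projections belongs to the theory developed by Halperin (1962) and Tanabe (1971). Taking a maximum over finitely many such products appears in Petra and Popa (2016, Lemma 3.6). Shrinking the off-diagonal part of a triangular matrix by scaling is a textbook device (Horn and Johnson, 1985, Lemma 5.6.10), and the related fact that diagonal blocks determine the growth rate of block triangular products can be found in Berger and Wang (1992). Our contribution is to combine these ideas for this algorithm. No result from the cited works is used in the proofs.

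## 2. PROBLEM STATEMENT AND DEFINITIONS

Consider the equation

$$Hx^*=g, \tag{1}$$

where $H\in\mathbb R^{n\times n}$ has rows $h_1^\top,\dots,h_n^\top$ and $g\in\mathbb R^n$ has entries $g_1,\dots,g_n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced operator norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1^\perp$ for the subspace of vectors with zero sum.

*Assumption 1.* $H$ is invertible, and $\mathbf 1^\top H=\lambda_H\mathbf 1^\top$ for some real $\lambda_H$.

In particular, $\lambda_H\neq0$, every $h_k$ is nonzero, and

$$\mathbf 1^\top x^*=\lambda_H^{-1}\mathbf 1^\top g. \tag{2}$$

Let $s_k\in\{0,1\}^n$ be the indicator vector of the support of $h_k$, and set

$$P_k:=I-\frac{h_kh_k^\top}{|h_k|^2},\qquad L_k:=\operatorname{diag}(s_k)-\frac{s_ks_k^\top}{|s_k|^2}. \tag{3}$$

Both matrices are symmetric and idempotent, hence orthogonal projections. On the support of $h_k$, the map $L_k$ subtracts the mean over that support, and elsewhere it returns zero. Thus $\mathbf 1^\top L_k=0$, and $L_kv=0$ exactly when $v$ is constant on the support of $h_k$.

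*Example 1.* (PageRank). Let $A$ be a column stochastic link matrix and let $m\in(0,1)$. The PageRank vector solves (1) with $H=I-(1-m)A$ and $g=\frac mn\mathbf 1$. Assumption 1 holds with $\lambda_H=m$, and (2) becomes $\mathbf 1^\top x^*=1$. ◇

The problem is to produce, using one row at a time, estimates that converge exponentially to $x^*$ and that all have the sum prescribed by (2).

## 3. THE ALGORITHM AND ITS PROPERTIES

Let $\kappa(j)\in\{1,\dots,n\}$ be the row selected at time $j\in\mathbb Z_{\ge0}$, and let a superscript $+$ denote the value at the next time. The algorithm of Lagoa et al. (2017) is

$$\begin{aligned}
z^+&=z-L_\kappa\Big(b+\frac{h_\kappa}{|h_\kappa|^2}\,y_\kappa\Big), & z(0)&=\lambda_H^{-1}g,\\
b^+&=b-L_\kappa b+\frac{s_\kappa s_\kappa^\top h_\kappa}{|s_\kappa|^2|h_\kappa|^2}\,y_\kappa, & b(0)&=0,
\end{aligned} \tag{4}$$

where $y_\kappa:=h_\kappa^\top(z-b)-g_\kappa$. The following identities come from that paper, and we derive them for completeness.

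*Proposition 1.* Under Assumption 1, the errors $e_1:=z-b-x^*$ and $e_2:=z-x^*$ satisfy

$$e_1^+=P_\kappa e_1,\qquad e_2^+=(I-L_\kappa)e_2+L_\kappa P_\kappa e_1, \tag{5}$$

and $e_2(j)\in\mathbf 1^\perp$ for all $j$.

**Proof.** Subtract the two lines of (4). Since $\operatorname{diag}(s_\kappa)h_\kappa=h_\kappa$ and $y_\kappa=h_\kappa^\top e_1$, we get

$$e_1^+=e_1-\frac{h_\kappa}{|h_\kappa|^2}\,y_\kappa=P_\kappa e_1.$$

As $b=e_2-e_1$, the parenthesis in the first line of (4) equals $e_2-P_\kappa e_1$, which gives the second identity. Finally, $\mathbf 1^\top e_2(0)=0$ by (2), and $\mathbf 1^\top e_2$ is constant because $\mathbf 1^\top L_\kappa=0$. ◇

## 4. CONVERGENCE ANALYSIS

For a parameter $\varepsilon>0$, which enters only the analysis, define the rescaled error

$$\xi:=(e_1,\varepsilon e_2)\in E:=\mathbb R^n\times\mathbf 1^\perp .$$

Then (5) reads

$$\xi^+=(Q_\kappa+\varepsilon B_\kappa)\,\xi,\qquad
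Q_k:=\begin{bmatrix}P_k&0\\0&I-L_k\end{bmatrix},\quad
B_k:=\begin{bmatrix}0&0\\L_kP_k&0\end{bmatrix}. \tag{6}$$

Both $Q_k$ and $B_k$ map $E$ into itself, and from now on we regard them as operators on $E$. Each $Q_k$ is an orthogonal projection, and $\|B_k\|\le1$.

The two remaining hypotheses of Lagoa et al. (2017) concern the selection rule and the sparsity pattern.

*Assumption 2* (with bound $N$). Each index $k\in\{1,\dots,n\}$ is selected at some time in $\{0,\dots,N\}$. Whenever $k$ is selected at time $j$, it is selected again at some time in $\{j+1,\dots,j+N\}$.

This is possible only if $N\ge n$, and it implies that any $N+1$ consecutive values of $\kappa$ include every index.

*Assumption 3.* The graph $\mathcal G$ on $\{1,\dots,n\}$, in which two nodes are adjacent when both belong to the support of some $h_k$, is connected.

*Lemma 1.* Under Assumptions 1 and 3, any product of the operators $Q_1,\dots,Q_n$ in which each appears at least once has norm less than one.

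**Proof.** By Pythagoras' theorem, an orthogonal projection either fixes a vector or strictly shortens it. So if the product does not shorten $(u,v)\in E$, then each factor in turn fixes $(u,v)$. This means that $h_k^\top u=0$ and $L_kv=0$ for all $k$. Since $H$ is invertible, $u=0$. Since $v$ is constant on each row support and $\mathcal G$ is connected, $v$ is constant, and its zero sum forces $v=0$. The product therefore shortens every vector of the unit sphere of $E$, which is compact. ◇

We can now prove the main theorem.

*Theorem 1.* (Lagoa et al., 2017). Let Assumptions 1 and 3 hold, and let $N\ge n$. There are $K>0$ and $\mu\in(0,1)$, depending only on $H$ and $N$, such that for every $g$ and every $\kappa$ satisfying Assumption 2 with bound $N$, the iterates of (4) obey

$$|z(j)-x^*|\le K\mu^j\,|z(0)-x^*|\qquad\text{for all } j\ge0. \tag{7}$$

**Proof.** Let $\ell:=N+1$. For $\varepsilon\ge0$, define

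$$\rho(\varepsilon):=\max\,\big\|(Q_{k_\ell}+\varepsilon B_{k_\ell})\cdots(Q_{k_1}+\varepsilon B_{k_1})\big\|,$$

where the maximum is over the finitely many tuples $(k_1,\dots,k_\ell)$ that contain every index. The function $\rho$ is continuous, and $\rho(0)<1$ by Lemma 1. Hence we can fix $\varepsilon>0$ and $\mu\in(0,1)$, depending only on $H$ and $N$, with

$$\rho(\varepsilon)\le\mu^\ell. \tag{8}$$

Write $j=p\ell+r$ with $0\le r<\ell$. By Assumption 2 and (8), each block of $\ell$ steps of (6) multiplies $|\xi|$ by at most $\mu^\ell$. Each of the $r$ remaining steps multiplies it by at most $1+\varepsilon$. Also $|\xi(0)|\le(1+\varepsilon)|e_2(0)|$, because $b(0)=0$ gives $e_1(0)=e_2(0)$. Therefore

$$\varepsilon|e_2(j)|\le|\xi(j)|\le(1+\varepsilon)^{r+1}\mu^{p\ell}|e_2(0)|\le\Big(\frac{1+\varepsilon}{\mu}\Big)^{\ell}\mu^j\,|e_2(0)|.$$

This is (7) with $K=\varepsilon^{-1}\big((1+\varepsilon)/\mu\big)^\ell$. ◇

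*Remark 1.* The original statement leaves the dependence of the constants on $N$ implicit. It enters the original proof through the matrix $\Sigma$ of Lemma 1 of that paper. Section 5 shows that this dependence cannot be removed.

The proof of Theorem 1 is complete. For readers who want numerical constants, we add a quantitative version. Define

$$\gamma:=\min_{\xi\in E,\ |\xi|=1}\ \sum_{k=1}^n|(I-Q_k)\xi|^2 .$$

We have $0<\gamma\le n$, since by Lemma 1 the $Q_k$ have no common nonzero fixed vector. For $n\ge2$, $\gamma$ is the smaller of the least eigenvalue of $\sum_k h_kh_k^\top/|h_k|^2$ and the second least eigenvalue of $\sum_kL_k$.

*Proposition 2.* Under the hypotheses of Theorem 1, inequality (7) holds with

$$\mu=1-\alpha,\qquad K=\frac2\alpha,\qquad\text{where }\ \alpha:=\frac{\gamma}{4n(N+1)^2}.$$

**Proof.** *Bound on $\rho(0)$.* We use a standard displacement estimate, as in Bauschke et al. (2015, proof of Theorem 6.1). Take a tuple $(k_1,\dots,k_\ell)$ containing every index and a unit vector $\xi_0\in E$, and set $\xi_i:=Q_{k_i}\xi_{i-1}$. Pythagoras' theorem gives

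$$D:=1-|\xi_\ell|^2=\sum_{i=1}^{\ell}|\xi_i-\xi_{i-1}|^2 .$$

Given $k$, choose $i$ with $k_i=k$. Then $(I-Q_k)\xi_i=0$, so by the Cauchy–Schwarz inequality

$$|(I-Q_k)\xi_0|^2\le|\xi_0-\xi_i|^2\le\ell D.$$

Summing over $k$ gives $D\ge\gamma/(n\ell)=4\ell\alpha$. Hence $\rho(0)\le\sqrt{1-4\ell\alpha}\le1-2\ell\alpha$.

*Choice of $\varepsilon$.* Expand the product defining $\rho(\varepsilon)$. By the block structure in (6), every term with two or more factors $B_k$ vanishes, so $\rho(\varepsilon)\le\rho(0)+\ell\varepsilon$. Bernoulli's inequality then gives

$$\rho(\alpha)\le1-\ell\alpha\le(1-\alpha)^\ell .$$

Thus (8) holds with $\varepsilon=\alpha$ and $\mu=1-\alpha$. Since $2\ell\alpha\le\frac12$, the constant obtained in Theorem 1 satisfies

$$\frac1\alpha\Big(\frac{1+\alpha}{1-\alpha}\Big)^{\ell}\le\frac{1}{\alpha(1-\alpha)^{2\ell}}\le\frac1{\alpha(1-2\ell\alpha)}\le\frac2\alpha .\qquad ◇$$

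## 5. EXAMPLES

Two selection rules on a small network illustrate the scope of Theorem 1. In Example 1, take two pages that both link only to page 2. Then

$$H=\begin{bmatrix}1&0\\m-1&m\end{bmatrix},\qquad x^*=\begin{bmatrix}m/2\\1-m/2\end{bmatrix},\qquad z(0)=\begin{bmatrix}1/2\\1/2\end{bmatrix}\ne x^*.$$

Assumptions 1 and 3 hold, $L_1=0$, and $P_1\ne P_2$.

First, for $N\ge2$, select row 1 at times $0,\dots,N-1$, and then alternate $2,1,2,1,\dots$. Assumption 2 holds with bound $N$. Since $L_1=0$, we have $z(N)=z(0)$, and (7) forces $K\mu^N\ge1$. Hence no single pair $(K,\mu)$ with $\mu<1$ works for all $N$.

Next, let $\kappa(3i)=1$ and $\kappa(3i+1)=2$ for all $i\ge0$. Let $\kappa(3i+2)=1$ if $q!\le i<(q+1)!$ for some even $q\ge2$, and let $\kappa(3i+2)=2$ otherwise. Assumption 2 holds with $N=3$. The frequency of row 1 over the first $3(q+1)!$ steps tends to $2/3$ along even $q$ and to $1/3$ along odd $q$. Consequently, the averages $\frac1j\sum_{i<j}P_{\kappa(i)}$ have no limit. The Lyapunov function in equations (14)–(17) of Lagoa et al. (2017) is built from that limit, so it is undefined for this admissible rule. The proof in Section 4 covers this rule without change.

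## 6. CONCLUDING REMARKS

In rescaled error coordinates, the algorithm of Lagoa et al. (2017) is an arbitrarily small perturbation of a sequence of orthogonal projections. This reduces its convergence theorem, under Assumptions 1–3, to one elementary lemma applied once, followed by continuity. Invertibility and connectivity rule out a common nonzero fixed vector of the projections, and the bounded selection intervals leave only finitely many products to consider.

## REFERENCES

Bauschke, H.H., Noll, D., and Phan, H.M. (2015). Linear and strong convergence of algorithms involving averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 421(1), 1–20. Numbering as in arXiv:1402.5460.

Berger, M.A. and Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166, 21–27.

Brin, S. and Page, L. (1998). The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 30, 107–117.

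Halperin, I. (1962). The product of projection operators. *Acta Scientiarum Mathematicarum (Szeged)*, 23, 96–99.

Horn, R.A. and Johnson, C.R. (1985). *Matrix Analysis*. Cambridge University Press.

Ishii, H. and Tempo, R. (2014). The PageRank problem, multiagent consensus, and web aggregation: A systems and control viewpoint. *IEEE Control Systems*, 34(3), 34–53.

Kaczmarz, S. (1937). Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres*, 35, 355–357.

Lagoa, C.M., Zaccarian, L., and Dabbene, F. (2017). A distributed algorithm with consistency for PageRank-like linear algebraic systems. *IFAC World Congress*, Toulouse, 5172–5177. doi:10.1016/j.ifacol.2017.08.441.

Mou, S., Liu, J., and Morse, A.S. (2015). A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60(11), 2863–2878.

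Petra, S. and Popa, C. (2016). Single projection Kaczmarz extended algorithms. *Numerical Algorithms*, 73, 791–806. Numbering as in arXiv:1504.00231.

Tanabe, K. (1971). Projection method for solving a singular system of linear equations and its applications. *Numerische Mathematik*, 17, 203–214.

You, K., Tempo, R., and Qiu, L. (2017). Distributed algorithms for computation of centrality measures in complex networks. *IEEE Transactions on Automatic Control*, 62(5), 2080–2094.
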